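# Limit Laws of Largest Entries of Sample Correlation Matrices from Arbitrarily Correlated Normal Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $L_n$ be the largest off-diagonal entry of the sample correlation matrix of $n$ observations from a $p$-variate normal population. For equi-correlated populations, Fan and Jiang found three limit laws: Gumbel, normal, and their convolution. We determine how far this list extends when the correlation matrix is arbitrary. If $\log p=o(n)$, the possible nondegenerate limit laws are exactly the laws of $\psi(Z)$, where $Z$ is standard normal and $\psi$ is convex, nondecreasing and nonconstant. All of them already occur under Fan and Jiang's conditions for a normal limit, once the assumption $\rho_{ij}=\rho_n$ is weakened to $0\le\rho_{ij}\le\rho_n$. The range $\log p=o(n)$ is sharp. For each $\beta>0$ we construct populations with $\log p\le\beta n$ for which the limit is a Gumbel variable minus a multiple of an independent chi-square variable, a law outside the class. With no restriction on $p$, every probability law is a limit law of the Fisher transform of $L_n$. The proofs use a dimension-free form of Ehrhard's inequality for points at bounded distance, conditioning, and populations built in several levels.

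**Keywords:** maximum sample correlation, multivariate normal distribution, classification of limit laws, Ehrhard inequality, Gumbel distribution.

**MSC(2020):** Primary 62H10, 62E20; Secondary 60F05, 60E15.

## 1 Introduction

The largest sample correlation is a standard statistic for detecting dependence among many variables. This paper asks which limiting distributions it can have when the data are normal.

Let $(x_{ki})_{n\times p}$ have i.i.d. rows with law $N_p(\mu,\mathbf\Sigma)$ and positive definite correlation matrix $\mathbf R=(\rho_{ij})$. Both $p\ge2$ and $\mathbf R$ may depend on $n$. Write $\hat\rho_{ij}$ for the Pearson correlation of columns $i$ and $j$, and set
$$L_n=\max_{i<j}\hat\rho_{ij},\qquad L_n^*=\operatorname{artanh}L_n.$$
A *limit law* of a statistic $T_n$ is a weak limit of $(T_n-a_n)/b_n$ for constants $a_n\in\mathbb R$ and $b_n>0$.

For independent variables, Jiang [13] obtained a Gumbel limit for $\max_{i<j}|\hat\rho_{ij}|$. Cai and Jiang [3] treated independent normal variables at all growth rates of $p$, and Shao and Zhou [17] found sharp moment conditions in ultra-high dimension.

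Fan and Jiang [11] showed that dependence changes the answer. Suppose $\rho_{ij}=\rho_n\ge0$ for all $i\ne j$, $\sup\rho_n<1$, $p\to\infty$ and $\log p=o(n^{1/3})$. The limit law of $L_n$ is then Gumbel if $\rho_n\sqrt{\log p}\to0$, normal if $\rho_n\sqrt{\log p}\to\infty$, and a convolution of the two if $\rho_n\sqrt{\log p}$ has a finite positive limit. Mittal and Ylvisaker [15] had found a similar transition for stationary Gaussian sequences.

Jiang and Pham [14] studied autoregressive and Toeplitz matrices for $\log p=o(n^{1/5})$ and added the maximum of two independent Gumbel variables to the list. In the same range, Heiny, Jiang, Pham and Qi [12] extended [11] to sub-Gaussian variables and removed its restriction $\rho_n<1/2$ for sample covariances.

Each of these results concerns a particular family of matrices. In the third comment of their Section 2.2, Fan and Jiang propose studying $L_n$ and $\max\hat\rho_{ij}/\rho_{ij}$ for other matrices, and they expect good behavior to require some structure. This raises two questions. How long does the list of limit laws become without structure? Up to what dimension does any restriction survive? We identify the whole list for $\log p=o(n)$ and prove that it becomes longer as soon as $\log p$ is of order $n$.

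The closest earlier idea is a known consequence of Ehrhard's inequality [10, 2]: a convex function of a Gaussian vector has the law of a convex function of one normal variable (see [16] for uses of this fact). Combined with high-dimensional Gaussian approximation [5], it restricts the limit laws of $L_n$ when $\log p=o(n^{1/5})$. We use no Gaussian approximation for this purpose. Since $L_n$ is not convex in the data, we instead prove a local form of Ehrhard's inequality.

Throughout, $Z$ is standard normal with distribution function $\Phi$, and $\Lambda$ is an independent Gumbel variable with $P(\Lambda\le x)=\exp(-e^{-x})$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. A *standard vector* has i.i.d. $N(0,1)$ coordinates. Constants $C$ do not depend on $n$.

Section 2 states the results and gives an application. Section 3 contains the proofs.

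## 2 Main results and discussions

Let $\mathcal E$ be the set of laws of $\psi(Z)$, where $\psi:\mathbb R\to\mathbb R$ is convex, nondecreasing and nonconstant.

### 2.1 Main results

We begin in the regime where Theorem 2.2(iii) of [11] gives a normal limit.

**THEOREM 2.1** *Suppose $p\to\infty$, $\log p=o(n^{1/3})$, $0<\rho_n<1$ and $\rho_n\sqrt{\log p}\to\infty$. For every $\nu\in\mathcal E$ there are $p\times p$ correlation matrices with $0\le\rho_{ij}\le\rho_n$ for $i\ne j$ such that $\nu$ is a limit law of $L_n$. The same holds for $L_n^*$.*

The next result shows that nothing else can occur, in a much wider range of dimensions.

**THEOREM 2.2** *Suppose $\log p=o(n)$, and let $\mathbf R$ be arbitrary. Every nondegenerate limit law of each of the following statistics, along any subsequence, belongs to $\mathcal E$:*

*(i) $\max_{i\ne j}(w_{ij}\hat\rho_{ij}+c_{ij})$, for any real constants $w_{ij},c_{ij}$, which may depend on $n$;*

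*(ii) $L_n^*$;*

*(iii) $J_n=\max_{i<j}n^{-1}\sum_kx_{ki}x_{kj}$, when $\mu=0$ and $\mathbf\Sigma=\mathbf R$.*

The maximum in (i) is over ordered pairs. It therefore covers $L_n$, $\max|\hat\rho_{ij}|$, $\max|\hat\rho_{ij}-\rho_{ij}|$ and, when defined, $\max\hat\rho_{ij}/\rho_{ij}$.

The assumption on $p$ cannot be relaxed, even for small nonnegative correlations.

**THEOREM 2.3** *For every $\beta>0$ there are normal populations with $\log p\le\beta n$ and $0\le\rho_{ij}\le\beta$ for $i\neq j$ and all large $n$, and constants $a_n\in\mathbb R$ and $\sigma,c>0$, such that*
$$\frac{n(L_n-a_n)}{\sigma}\xrightarrow{d}\Lambda-cZ^2.$$
*This law does not belong to $\mathcal E$. It is also a limit law of $L_n^*$.*

**COROLLARY 2.1** *Let $P_n\to\infty$. Consider all nondegenerate limit laws of $L_n$, along subsequences, over all normal populations of dimension at most $P_n$. This set equals $\mathcal E$ if and only if $\log P_n=o(n)$. The same holds for $L_n^*$.*

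Indeed, Theorem 2.1 with $p=\min(P_n,n)$ and $\rho_n=1/2$ shows that the set always contains $\mathcal E$. Theorem 2.2 gives equality if $\log P_n=o(n)$. Otherwise $\log P_n\ge\beta n$ along a subsequence for some $\beta>0$, and Theorem 2.3 applies.

In still higher dimension $L_n$ approaches $1$, and a logarithmic scale is customary [3]. On that scale no restriction remains.

**THEOREM 2.4** *Fix $n\ge3$. As $p$, $\mathbf R$, $a\in\mathbb R$ and $b>0$ vary, the laws of $(L_n^*-a)/b$ are weakly dense among all probability laws on $\mathbb R$. Hence, if the growth of $p$ is unrestricted, every probability law is a limit law of $L_n^*$.*

### 2.2 Discussions

1. By Theorem 2.2, the three laws of [11] belong to $\mathcal E$. So do the exponential law, the log-normal law, the Fréchet laws of $e^{\Lambda/\alpha}$ for $\alpha>0$, and the law of $\max(Z,0)$. Thus normal data can give a limit with infinite mean, or one with an atom.

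2. A nonconstant, nondecreasing convex function tends to $+\infty$ and lies above an increasing affine function. Every law in $\mathcal E$ is therefore unbounded above and has a sub-Gaussian lower tail. This excludes the uniform, logistic and Student laws. Among the three classical extreme-value types, Gumbel and Fréchet occur when $\log p=o(n)$, and Weibull does not.

3. We do not classify the limit laws when $\log p$ is of order $n$. Theorem 2.4 concerns $L_n^*$ only, uses correlations close to $1$, and gives no bound on $p$.

4. *Methodology of the proofs.*

   a) In [11] the normal limit comes from the length of a common factor. We give different groups of variables different loadings on that factor. Each group contributes an affine function of the same normal variable, and the maximum takes their upper envelope.

   b) On segments of bounded length in the space of data, a suitably scaled sample correlation fails to be convex by at most $O(1/n)$. We show that Ehrhard's inequality only needs such segments. The maximum fluctuates at least on the scale $(n\log(pn))^{-1/2}$, which dominates $1/n$ exactly when $\log p=o(n)$.

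   c) For Theorem 2.3 we tune a two-level population so that the length of the factor has no first-order effect. Its second-order effect is negative and of size $1/n$, the same size as the Gumbel fluctuation.

   d) For Theorem 2.4, very large clouds of variables make $L_n^*$ approximate a prescribed monotone step function of the length of the factor.

### 2.3 An application to a high-dimensional test

The normal limit in [11] suggests using normal critical values for $L_n$ under a strongly correlated null hypothesis. Suppose that the true null median $q_{1/2}$ and upper quartile $q_{3/4}$ are known. Put $z_*=\Phi^{-1}(3/4)$ and $z_\alpha=\Phi^{-1}(1-\alpha)$, with $0<\alpha<1/4$. Matching a normal law to these quantiles gives the rejection region
$$\{L_n>q_{1/2}+(q_{3/4}-q_{1/2})z_\alpha/z_*\}.$$

Assume that $\log p=o(n)$ and that $L_n$ has a continuous limit law. By Theorem 2.2 it is the law of $\psi(Z)$ with $\psi$ convex and strictly increasing. We may normalize so that $\psi(0)=0$ and $\psi(z_*)=z_*$. The size of the test then tends to $P(\psi(Z)>z_\alpha)$. Convexity gives $\psi(z)\ge z$ for $z\ge z_*$, so the limiting size is never below $\alpha$.

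For $\psi(z)=z+K(z-z_*)_+$ with $K\ge0$, the limiting size is
$$1-\Phi\Big(z_*+\frac{z_\alpha-z_*}{1+K}\Big).$$
By Theorem 2.1, every limiting size in $[\alpha,1/4)$ occurs.

## 3 Proofs

Sections 3.1–3.3 prepare the tools. The theorems are proved in Sections 3.4 and 3.5.

### 3.1 A local formula for sample correlations

Put $m=n-1$. By Lemma 3.2 of [11], the $\hat\rho_{ij}$ are jointly distributed as the cosines of the angles between the columns of an $m\times p$ matrix with i.i.d. $N_p(0,\mathbf\Sigma)$ rows. We work with these columns and describe populations by specifying them. Cosines do not depend on the variances, so we may also take the matrix to be $G\mathbf R^{1/2}$, where $G$ has i.i.d. $N(0,1)$ entries.

For two columns $X,Y$ of $G\mathbf R^{1/2}$ with population correlation $\rho$, define
$$U=\frac{X+Y}{\sqrt{2(1+\rho)}},\qquad V=\frac{X-Y}{\sqrt{2(1-\rho)}},\qquad \mathbf M=(U,V),\qquad W=\frac{\mathbf M^\top\mathbf M}{m}.$$
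Then $\mathbf M=GO$ for a $p\times2$ matrix $O$ with orthonormal columns, so $U$ and $V$ are independent standard vectors. By [7, Theorem II.13], both singular values of $\mathbf M$ lie within $\sqrt2+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$. Hence
$$P(\|W-I\|>2\tau+\tau^2)\le2e^{-t^2/2},\qquad\tau=(\sqrt2+t)/\sqrt m.\tag{3.1}$$

**LEMMA 3.1** *There are $\varepsilon_0>0$ and a function $h$, smooth near $[-1,1]\times\{\|W-I\|\le\varepsilon_0\}$, such that for $|\rho|<1$ and $\|W-I\|\le\varepsilon_0$,*
$$\hat\rho=\rho+(1-\rho^2)h(\rho,W),\qquad \operatorname{artanh}\hat\rho=\operatorname{artanh}\rho+\operatorname{artanh}\frac{h}{1-\rho h}.$$
*Moreover, $|h|\le1/3$ and, uniformly in $\rho$,*
$$h(\rho,W)=\tfrac12(W_{11}-W_{22})+O(\|W-I\|^2).\tag{3.2}$$

**Proof.** Direct calculation gives $\hat\rho=r(\rho,W)$, where
$$r(\rho,W)=\frac{(1+\rho)W_{11}-(1-\rho)W_{22}}{\sqrt{[(1+\rho)W_{11}+(1-\rho)W_{22}]^2-4(1-\rho^2)W_{12}^2}}.$$
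This function is analytic near $[-1,1]\times\{I\}$, and $r(\pm1,W)=\pm1$. Thus $h=(r-\rho)/(1-\rho^2)$ is analytic there too. At $W=I$ we have $r=\rho$, and the derivatives of $r$ in $W_{11},W_{22},W_{12}$ are $(1-\rho^2)/2$, $-(1-\rho^2)/2$ and $0$. This gives (3.2), and $|h|\le1/3$ if $\varepsilon_0$ is small. The second identity is the subtraction formula for $\operatorname{artanh}$. ∎

### 3.2 A proposition on midpoints in Gauss space

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Ehrhard's inequality bounds the measure of $(A+B)/2$ from below. The next result shows that almost the same bound holds if we only use pairs at bounded distance, although typical points are about $\sqrt{2d}$ apart. The proof follows Borell's heat-flow argument [2], as presented by Barthe and Huet [1]. We add a quadratic penalty, a familiar device in comparison principles [6].

**PROPOSITION 3.1** *Let $K\ge1$, $0<\eta\le1$ and $D=24\sqrt{K^3/\eta}$. Let $A,B\subset\mathbb R^d$ be compact sets of positive measure, and put*
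$$S=\{(x+y)/2:\ x\in A,\ y\in B,\ |x-y|\le D\}.$$
*Then, in every dimension $d$,*
$$\gamma(S)+\Phi(-K)\ge\Phi\Big(\tfrac12\Phi^{-1}\big(\Phi(K)\gamma(A)\big)+\tfrac12\Phi^{-1}\big(\Phi(K)\gamma(B)\big)-2\eta\Big).$$

**Proof.** Let $A_\varepsilon,B_\varepsilon$ be the closed $\varepsilon$-neighborhoods of $A,B$. Form $S_\varepsilon$ from them as $S$ is formed from $A,B$, and let $S'_\varepsilon$ be its closed $\varepsilon$-neighborhood. By compactness, $S'_\varepsilon$ decreases to $S$ as $\varepsilon\downarrow0$.

Choose a continuous $u_0$ with values in $[-3K,K]$, equal to $K$ on $A$ and to $-3K$ off $A_\varepsilon$. Choose $v_0$ in the same way for $B$. Choose a continuous $w_0$ with values in $[-K,K]$, equal to $K$ on $S_\varepsilon$ and to $-K$ off $S'_\varepsilon$. Define
$$u(s,x)=\Phi^{-1}\Big(\int\Phi\big(u_0(x+\sqrt s\,z)\big)\,\gamma(dz)\Big),$$
and define $v,w$ likewise. These functions keep their initial bounds and are continuous for $s\ge0$. For $s>0$ they are smooth, and by the heat equation each solves
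$$\partial_su=\tfrac12\Delta u-\tfrac12u|\nabla u|^2.$$

Put $a=\eta/(288K^2)$, so that $aD^2=2K$. For $0\le s\le1$ let
$$H(s,x,y)=w\Big(s,\frac{x+y}2\Big)-\frac{u(s,x)+v(s,y)}2+(1+s)\big(a|x-y|^2+\eta\big).$$
We have $H(0,\cdot,\cdot)\ge\eta$. Indeed, if $x\notin A_\varepsilon$ or $y\notin B_\varepsilon$, then $(u_0+v_0)/2\le-K\le w_0$. If $|x-y|>D$, then $a|x-y|^2\ge2K$. In the remaining case $w_0=K$. Also, $u$ and $v$ tend to $-3K$ at infinity uniformly in $s\le1$. Hence $\liminf H\ge\eta$ as $|x|+|y|\to\infty$, uniformly in $s$.

Suppose $H$ is not positive everywhere. Then it has a first zero $(s,x,y)$, with $s>0$. At this point $\partial_sH\le0$, the spatial gradient vanishes, and $\mathcal LH\ge0$, where
$$\mathcal L=\tfrac12\sum_i(\partial_{x_i}+\partial_{y_i})^2.$$
Write $q=\nabla w$ and $e=4(1+s)a(x-y)$. The vanishing gradient gives $\nabla u=q+e$ and $\nabla v=q-e$. Since $\mathcal L|x-y|^2=0$,
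$$(\partial_s-\mathcal L)H=\frac12\Big(\frac{u+v}2-w\Big)|q|^2+\frac{u-v}2\langle q,e\rangle+\frac{u+v}4|e|^2+a|x-y|^2+\eta.$$
As $H=0$, we have $(u+v)/2-w\ge\eta$. The first three terms therefore sum to at least
$$\frac\eta2|q|^2-2K|q||e|-\frac{3K}2|e|^2\ \ge\ -\frac{7K^2}{2\eta}|e|^2\ \ge\ -\frac{224K^2a^2}{\eta}|x-y|^2\ \ge\ -a|x-y|^2.$$
Thus $(\partial_s-\mathcal L)H\ge\eta>0$, a contradiction.

In particular $H(1,0,0)>0$. Finally,
$$\Phi(u(1,0))\ge\Phi(K)\gamma(A),\qquad \Phi(v(1,0))\ge\Phi(K)\gamma(B),\qquad \Phi(w(1,0))\le\Phi(-K)+\gamma(S'_\varepsilon).$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎

### 3.3 A proposition on exponentially many trials

We need a uniform version of Laplace's method. Fix $k\in\{2,3\}$ and a small $\varepsilon>0$, and set
$$M=m\varepsilon^2,\qquad N=\lceil\sqrt M\,e^{M/2}\rceil,\qquad\mathbb B=\{y\in\mathbb R^k:|y|\le2\}.\tag{3.3}$$
Say that a random vector $y\in\mathbb R^k$ is *of type $(k,\varepsilon)$* if its coordinates are independent, $\sqrt M\,y_l\sim N(0,1)$ for $l<k$, and $v=1+\varepsilon y_k/\sqrt2$ is positive with $mv^2\sim\chi^2_{m-k+1}$. By Stirling's formula its density on $\{v>0\}$ is
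$$(1+o(1))\Big(\frac M{2\pi}\Big)^{k/2}v^{-k}e^{-MI_\varepsilon(y)},\qquad I_\varepsilon(y)=\frac12\sum_{l<k}y_l^2+\frac1{\varepsilon^2}\Big(\frac{v^2-1}2-\log v\Big),\tag{3.4}$$
where the $o(1)$ does not depend on $y$.

The function $I_\varepsilon$ is convex and vanishes at $0$. It is smooth in $(\varepsilon,y)$ near $\{0\}\times\mathbb B$, with $I_0(y)=|y|^2/2$. For small $\varepsilon$ it is therefore at least $3/2$ outside $\mathbb B$. There we have $e^{-MI_\varepsilon}\le Ce^{-3M/2}e^{-3\varepsilon^2I_\varepsilon}$, and $v^{-k}e^{-3\varepsilon^2I_\varepsilon}$ is integrable. Hence, for large $m$,
$$P(y\notin\mathbb B)\le e^{-M}.\tag{3.5}$$

**PROPOSITION 3.2** *Let $\varepsilon=\delta$ or $\varepsilon=\delta^2$, and let $\Theta$ be a compact rectangle. Let $f(\delta,\lambda,y)$ be smooth near $\{0\}\times\Theta\times\mathbb B$, with*
$$f(0,\lambda,y)=f_0(\lambda)+\langle e(\lambda),y\rangle,\qquad e(\lambda)\ne0.$$
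*The following hold for all sufficiently small $\delta$.*

*(a) The maximum $g(\delta,\lambda)$ of $f$ over $\{y\in\mathbb B:I_\varepsilon(y)\le1/2\}$ is attained at a unique point $y^*$, where $\nabla I_\varepsilon=\theta\nabla_yf$. The functions $g,y^*,\theta$ are smooth in $(\delta,\lambda)$. At $\delta=0$ they equal $f_0+|e|$, $e/|e|$ and $1/|e|$. Also, $\partial_\lambda g=(\partial_\lambda f)(\delta,\lambda,y^*)$.*

*(b) Fix $\delta>0$, let $y$ be of type $(k,\varepsilon)$, and put $t=M(f(\delta,\lambda,y)-g(\delta,\lambda))$. Then*
$$N\,P(t>x,\ y\in\mathbb B)\le Ce^{-\theta x}$$
*for all $x\in\mathbb R$, $\lambda\in\Theta$ and large $m$.*

*(c) Define $t$ as in (b), using parameters $\lambda_m\to\lambda$. Let $\varphi_m$ be measurable, with $0\le\varphi_m(x,y)\le\min(1,Ce^{\theta'x})$ for some $\theta'>\theta=\theta(\delta,\lambda)$. Suppose that, for almost every $x$, $\varphi_m(x,y_m)\to\varphi(x)$ whenever $y_m\to y^*(\delta,\lambda)$. Then*
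$$N\,E[\varphi_m(t,y);\,y\in\mathbb B]\to\kappa\int\varphi(x)e^{-\theta x}\,dx,$$
*where $\kappa=\kappa(\delta,\lambda)>0$.*

**Proof.** At $\delta=0$ the equations $\nabla I_\varepsilon=\theta\nabla_yf$ and $I_\varepsilon=1/2$ have the solution $(y^*,\theta)=(e/|e|,1/|e|)$, with invertible Jacobian. The implicit function theorem continues it smoothly to small $\delta$, uniformly on $\Theta$. Put
$$Q(y)=I_\varepsilon(y)-\tfrac12-\theta\big(f(y)-f(y^*)\big).$$
This function and its gradient vanish at $y^*$. For small $\delta$ its Hessian on $\mathbb B$ is at least half the identity, so $Q(y)\ge|y-y^*|^2/4$. Hence $y^*$ is the unique constrained maximizer. Differentiating $I_\varepsilon(y^*)=1/2$ in $\lambda$ gives $\langle\nabla_yf,\partial_\lambda y^*\rangle=0$, and (a) follows.

By (3.4), $N$ times the density of $y$ on $\mathbb B$ is
$$\big((2\pi)^{-k/2}+o(1)\big)M^{(k+1)/2}v^{-k}e^{-\theta t-MQ(y)}.$$
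Let $\omega$ be the orthogonal projection of $\sqrt M(y-y^*)$ onto $e^\perp$. For small $\delta$ we have $\langle\nabla_yf,e\rangle\ge|e|^2/2$ on $\mathbb B$. Thus $y\mapsto(t,\omega)$ is injective on $\mathbb B$, with Jacobian $M^{(k+1)/2}\langle\nabla_yf,e\rangle/|e|$. In these coordinates the measure $N\,P(y\in\mathbb B\cap\cdot\,)$ has density at most $Ce^{-\theta t-|\omega|^2/4}$. This proves (b).

For fixed $(t,\omega)$ and large $m$, the inverse function theorem gives the preimage
$$y^*+M^{-1/2}A\omega+O(M^{-1}),$$
where the injective linear map $A$ depends continuously on $\lambda$. The density therefore converges to a positive constant times
$$\exp\big(-\theta t-\tfrac12\langle\nabla^2Q(y^*)A\omega,A\omega\rangle\big).$$
Since $\theta(\delta,\lambda_m)\to\theta\in(0,\theta')$, dominated convergence gives (c). ∎

### 3.4 Proofs of Theorems 2.1 and 2.2

**Proof of Theorem 2.1.** First let
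$$\psi(z)=\max_{g\le k}(\sigma_gz+c_g),\qquad0\le\sigma_g\le1,$$
with $k$ fixed.

*Step 1: the population.* Put $N=\lfloor p/(2k)\rfloor$ and define $u$ by $1-\Phi(u)=1/N$, so that $u\sim\sqrt{2\log p}$. Set
$$r=\frac{3\rho_n}4,\qquad s_g=\frac{\rho_n\sigma_g}2,\qquad\tau_g=\sqrt{1-s_g^2/2},\qquad b_n=\frac{(1-r^2)\rho_n}{\sqrt{8m}}.$$
The assumptions imply that $1/u$, $u/\sqrt m$ and $(\log p)/\sqrt m$ are all $o(\rho_n)$. By the intermediate value theorem, for large $n$ there are $r_g=r+o(\rho_n)$ with
$$r_g+(1-r_g^2)\tau_gu/\sqrt m=r+b_nc_g.\tag{3.6}$$

Let $\xi,\eta_{gj},V_{gj}$ be independent standard vectors in $\mathbb R^m$, for $g\le k$ and $j\le N$. Put $U_{gj}=\sqrt{s_g}\,\xi+\sqrt{1-s_g}\,\eta_{gj}$. Use the $kN$ matched pairs of columns
$$\sqrt{(1+r_g)/2}\;U_{gj}\pm\sqrt{(1-r_g)/2}\;V_{gj},$$
together with $p-2kN$ independent standard columns. The correlation matrix is positive definite. A matched pair has correlation $r_g\in[0,\rho_n]$, and every other pair has correlation in $[0,\rho_n/2]$.

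*Step 2: the maximum in one group.* By (3.1) with $t=3\sqrt{\log p}$, the maximum of $\|W-I\|$ over all pairs is $O_p(\sqrt{\log p/m})$. Write $\hat r_{gj}$ for the sample correlation of a matched pair, and put $Z_m=(|\xi|^2-m)/\sqrt{2m}$. By (3.2), uniformly in $j$,
$$\sqrt m\,\frac{\hat r_{gj}-r_g}{1-r_g^2}=\frac{s_gZ_m}{\sqrt2}+D_{gj}+O_p\Big(\frac{\log p}{\sqrt m}\Big),$$
where
$$D_{gj}=\sqrt{s_g(1-s_g)}\,\Big\langle\frac\xi{|\xi|},\eta_{gj}\Big\rangle+\frac{(1-s_g)(|\eta_{gj}|^2-m)-(|V_{gj}|^2-m)}{2\sqrt m}.$$
Here we replaced $\xi/\sqrt m$ by $\xi/|\xi|$ at a cost of $O_p(\sqrt{\log p/m})$. This is the coupling of Lemma 3.17 in [11].

Given $\xi$, the $D_{gj}$ are i.i.d. in $j$. Rotating $\xi/|\xi|$ to $m^{-1/2}(1,\dots,1)$ shows that $D_{gj}/\tau_g$ is distributed as a normalized sum of $m$ i.i.d. variables. These have mean zero, variance one and a uniformly bounded exponential moment. Cramér's moderate deviation theorem, in the uniform form of [4, Proposition 4.5], gives
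$$\frac{P(D_{gj}>\tau_gx\mid\xi)}{1-\Phi(x)}\to1$$
uniformly for $0\le x\le2\sqrt{\log p}=o(m^{1/6})$. Since $N(1-\Phi(u+x/u))\to e^{-x}$, we get $\max_jD_{gj}=\tau_gu+O_p(1/u)$. Together with (3.6), this yields
$$\frac{\max_j\hat r_{gj}-r}{b_n}=\sigma_gZ_m+c_g+o_p(1).$$

*Step 3: conclusion.* Unmatched pairs have sample correlation at most $\rho_n/2+o_p(\rho_n)$. With probability tending to one they do not attain the maximum. Hence $(L_n-r)/b_n\xrightarrow{d}\psi(Z)$. As $r\le3/4$ and $b_n\to0$, the delta method gives the same limit law for $L_n^*$.

Rescaling $b_n$ removes the restriction $\sigma_g\le1$. Every convex nondecreasing $\psi$ is a pointwise limit of maxima of finitely many of its supporting lines. Since weak convergence is metrizable, letting the number of lines grow slowly enough with $n$ proves the theorem. ∎

**Proof of Theorem 2.2.** Let $T$ be the statistic, viewed as a function of $G$, and suppose $(T-a_n)/b_n\xrightarrow{d}\nu$. In case (iii) take $m=n$. An entry of the sample covariance matrix is then $[(1+\rho)W_{11}-(1-\rho)W_{22}]/2$. Together with Lemma 3.1, this shows that in all three cases
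$$T=\max_\alpha\{c_\alpha+\sigma_\alpha h_\alpha(W_\alpha)\},\qquad\sigma_\alpha\ge0,$$
with at most $p^2$ indices. On $\{\|W-I\|\le\varepsilon_0\}$, the first two derivatives of the $h_\alpha$ are bounded by an absolute constant, and $|\nabla h_\alpha(I)|\ge1/\sqrt2$.

Put $\ell=\log(pn)$, $\epsilon_n=(m\ell)^{-1/2}$ and $\omega_n=(m/\ell)^{1/4}$, so that $\omega_n\to\infty$. By (3.1) with $t=3\sqrt\ell$, the compact set
$$\Omega=\Big\{G:\max_\alpha\|W_\alpha-I\|\le7\sqrt{\ell/m}\Big\}$$
has probability tending to one.

*Step 1: a lower bound on the scale.* We perturb the data and follow the old maximizer, in the spirit of Ding, Eldan and Zhai [9]. Let $G''$ be an independent copy of $G$, and put
$$G'=\sqrt{1-1/\ell}\,G+\ell^{-1/2}G''.$$
Condition on $G\in\Omega$ and let $\alpha^*$ be the first maximizing index for $G$. For this index,
$$W'-W=-\frac{W-I}\ell+\frac{W''-I}\ell+\frac{\sqrt{1-1/\ell}}{m\sqrt\ell}\big(\mathbf M^\top\mathbf M''+\mathbf M''^\top\mathbf M\big).$$
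The first term has norm at most $7\epsilon_n$, the second is $o_p(\epsilon_n)$, and the third is a centered Gaussian matrix of size $O_p(\epsilon_n)$. These bounds are uniform in $G\in\Omega$.

Let $A=\nabla h_{\alpha^*}(W)$. The inner product of $A$ with the third term is normal with variance
$$4(1-1/\ell)\epsilon_n^2\operatorname{tr}(AWA),$$
which is at least $\epsilon_n^2$ for large $n$. Taylor's formula now gives a constant $c_0>0$ such that, for large $n$ and all $G\in\Omega$,
$$P\big(h_{\alpha^*}(W')-h_{\alpha^*}(W)\ge\epsilon_n\mid G\big)\ge c_0.$$
On this event $T(G')-T(G)\ge\sigma_{\alpha^*}\epsilon_n$. Since $G'$ and $G$ have the same law, $(T(G')-T(G))/b_n$ is tight. Therefore
$$c_0P(G\in\Omega,\ \sigma_{\alpha^*}\epsilon_n>\omega_nb_n)\le P\big(T(G')-T(G)>\omega_nb_n\big)\to0.$$

Let $\tilde T$ be the maximum over the indices with $\sigma_\alpha\epsilon_n\le\omega_nb_n$. Then $P(\tilde T=T)\to1$, and the retained indices satisfy
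$$\sigma_\alpha/m\le b_n/\omega_n.\tag{3.7}$$
Set $f=(\tilde T-a_n)/b_n$. Its law still converges to $\nu$.

*Step 2: approximate convexity on short segments.* Fix $D$, and let $x,y\in\Omega$ with $|x-y|\le D$. Parametrize the segment between them by $[0,1]$. Along it, the first derivative of $W_\alpha$ is $O(D/\sqrt m)$ and the second is $O(D^2/m)$. For large $n$, $W_\alpha$ thus stays within $\varepsilon_0$ of $I$, and $h_\alpha(W_\alpha)$ has second derivative $O(D^2/m)$. Taking the maximum over the retained indices and using (3.7), we obtain
$$f\Big(\frac{x+y}2\Big)\le\frac{f(x)+f(y)}2+\frac{CD^2}{\omega_n}.\tag{3.8}$$

*Step 3: convexity of the quantiles.* Let $F$ be the distribution function of $\nu$, and put
$$\psi(z)=\inf\{t:F(t)\ge\Phi(z)\}.$$
This function is finite and nondecreasing, and $\psi(Z)$ has law $\nu$. Take $z_0,z_1\in\mathbb R$ and $t_i>\psi(z_i)$. The compact sets $A_i=\Omega\cap\{f\le t_i\}$ satisfy $\liminf\gamma(A_i)\ge\Phi(z_i)$.

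Apply Proposition 3.1 to them with fixed $K$ and $\eta$. By (3.8), for each $\varepsilon>0$ the resulting set $S$ eventually lies in $\{f\le(t_0+t_1)/2+\varepsilon\}$. Let $n\to\infty$ and use the portmanteau theorem. Then let $K\to\infty$ and $\eta,\varepsilon\downarrow0$. This gives
$$F\Big(\frac{t_0+t_1}2\Big)\ge\Phi\Big(\frac{z_0+z_1}2\Big).$$
Letting $t_i\downarrow\psi(z_i)$ shows that $\psi$ is midpoint convex. Being monotone, it is convex. If $\nu$ is nondegenerate, $\psi$ is nonconstant. ∎

### 3.5 Proofs of Theorems 2.3 and 2.4

**Proof of Theorem 2.3.** The construction has the tree structure of Derrida's generalized random energy model [8]. The constants $\delta>0$ and $b\in[2,3]$ will be chosen independently of $n$. Let $(M_1,N_1)$ and $(M_2,N_2)$ be given by (3.3) with $\varepsilon=\delta^2$ and $\varepsilon=\delta$, respectively. For independent standard vectors $\xi,\eta_i,\zeta_{ij}$ in $\mathbb R^m$, take the columns
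$$Y_i=\eta_i+b\delta^2\xi,\qquad X_{ij}=4\delta Y_i+\delta\xi+\zeta_{ij},\qquad i\le N_1,\ j\le N_2.$$
The covariance matrix is positive definite with nonnegative entries. The pairs $(Y_i,X_{ij})$ have correlation $4\delta+O(\delta^2)$, and all other pairs have correlation $O(\delta^2)$. Also,
$$\log p=m(\delta^2+\delta^4)/2+O(\log m).$$
The required bounds on $p$ and $\rho_{ij}$ thus hold for small $\delta$.

*Step 1: exact coordinates.* Put $r=|\xi|/\sqrt m$. Given $\xi$, the component of $Y_i/\sqrt m$ along $\xi$ and the length of its orthogonal part are
$$u=\delta^2(br+y_1),\qquad v=1+\delta^2y_2/\sqrt2,$$
where the vectors $y=y^i$ are i.i.d. of type $(2,\delta^2)$. The vector $(4\delta Y_i+\delta\xi)/\sqrt m$ has component $\delta x$ along $Y_i$ and an orthogonal part of length $\delta d$, where
$$x=4\sqrt{u^2+v^2}+\frac{ru}{\sqrt{u^2+v^2}},\qquad d=\frac{rv}{\sqrt{u^2+v^2}}.\tag{3.9}$$
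Decompose $\zeta_{ij}$ along these two directions and their orthogonal complement. The cotangent of the angle between $Y_i$ and $X_{ij}$ is then $S_{ij}=\delta f_2(\delta,x,d,y^{ij})$, where
$$f_2(\delta,x,d,y)=\frac{x+y_1}{\sqrt{\delta^2(d+y_2)^2+(1+\delta y_3/\sqrt2)^2}}.$$
Given $\xi$ and all the $Y_i$, the $y^{ij}$ are i.i.d. of type $(3,\delta)$. By (3.5) and $M_1=\delta^2M_2$, all the $y^i$ and $y^{ij}$ lie in their balls $\mathbb B$ with probability tending to one.

*Step 2: cancelling the first-order effect of $r$.* In this step, $O(\delta)$ means $\delta$ times a smooth function of all the variables.

Apply Proposition 3.2 to $f_2$ with $(x,d)\in[3,5]\times[0,3]$, obtaining $g_2$ and $\theta_2$. At $\delta=0$ we have $g_2=x+1$, $y^*=(1,0,0)$ and $\theta_2=1$. By part (a),
$$\partial_xg_2=1+O(\delta),\qquad\partial_dg_2=-\delta^2\big[(x+1)d+O(\delta)\big].$$
Integrating first in $x$ and then in $d$ gives
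$$g_2(\delta,x,d)-g_2(\delta,4,0)=(x-4)(1+O(\delta))-\delta^2\big[\tfrac12(x+1)d^2+O(\delta)\big].$$
By (3.9),
$$x-4=\delta^2\big[ry_1+\sqrt8\,y_2+br^2+O(\delta)\big],\qquad d=r+O(\delta).$$
Hence the function
$$f_1(\delta,r,b,y)=\delta^{-2}\big[g_2(\delta,x,d)-g_2(\delta,4,0)\big]$$
extends smoothly to $\delta=0$, with
$$f_1(0,r,b,y)=ry_1+\sqrt8\,y_2+(b-\tfrac52)r^2.$$

Apply Proposition 3.2 to $f_1$ with $\varepsilon=\delta^2$ and $(r,b)\in[1/2,2]\times[2,3]$. We obtain $g_1$ and $\theta_1$, with
$$g_1(0,r,b)=\sqrt{r^2+8}+(b-\tfrac52)r^2,\qquad\theta_1(0,1,b)=\tfrac13.$$
At $(\delta,r,b)=(0,1,7/3)$,
$$\partial_rg_1=0,\qquad\partial_b\partial_rg_1=2,\qquad\partial_r^2g_1=-\tfrac1{27}.$$
By the implicit function theorem, for each small $\delta$ we can choose $b$ near $7/3$ such that
$$\partial_rg_1(\delta,1,b)=0,\qquad\chi:=-\partial_r^2g_1(\delta,1,b)>0.\tag{3.10}$$
Write $\theta_1=\theta_1(\delta,1,b)$ from now on. Take $\delta$ small enough that $\theta_1<1/2<\theta_2$ for all $(x,d)$ in the rectangle.

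*Step 3: the Gumbel term.* Define
$$t_i=M_1\big(f_1(y^i)-g_1\big),\qquad\Gamma_i=\max_{j:\,y^{ij}\in\mathbb B}M_2\big(f_2(y^{ij})-g_2\big),\qquad\Xi=\max_{i:\,y^i\in\mathbb B}(t_i+\Gamma_i).$$
Here $f_1,g_1$ are evaluated at $(r,b)$, and $f_2,g_2$ at the values (3.9) for $y^i$. Let $S=\max S_{ij}$. With probability tending to one,
$$m\delta\big(S-\delta g_2(\delta,4,0)\big)=M_1g_1(\delta,r,b)+\Xi.\tag{3.11}$$

The conditional law of $\Xi$ given $\xi$ depends only on $r$. Fix $s\in\mathbb R$ and any deterministic sequence $r_m\to1$, and put
$$\varphi_m(t,y)=P(\Gamma_i>s-t\mid r=r_m,\ y^i=y).$$
By Proposition 3.2(b) and $\theta_2>1/2$, we have $\varphi_m(t,y)\le\min(1,Ce^{t/2})$.

If $y_m$ tends to the maximizer for $f_1$ at $(1,b)$, then the parameters (3.9) converge. Part (c), applied to $f_2$ and the indicator of a half-line, then gives
$$\varphi_m(t,y_m)\to1-\exp\big(-\kappa_2e^{-\theta_2(s-t)}\big)$$
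for constants $\kappa_2>0$ and $\theta_2>1/2$. Since $\theta_1<1/2$, part (c) also applies to $f_1$ and $\varphi_m$. It yields
$$N_1P(t_i+\Gamma_i>s,\ y^i\in\mathbb B\mid r=r_m)\to\kappa_1\int\Big[1-\exp\big(-\kappa_2e^{-\theta_2(s-t)}\big)\Big]e^{-\theta_1t}\,dt=\kappa e^{-\theta_1s},$$
with $0<\kappa<\infty$.

The indices $i$ are conditionally independent, so
$$P(\Xi\le s\mid r=r_m)\to\exp(-\kappa e^{-\theta_1s}).$$
This holds for every sequence $r_m\to1$. Consequently
$$\big(\theta_1\Xi-\log\kappa,\ \sqrt{2m}\,(r-1)\big)\xrightarrow{d}(\Lambda,Z),$$
with independent components.

Put $S_0=\delta g_2(\delta,4,0)+\delta^3g_1(\delta,1,b)$. By (3.10), (3.11) and Taylor's formula,
$$\theta_1m\delta(S-S_0)-\log\kappa\xrightarrow{d}\Lambda-cZ^2,\qquad c=\theta_1\delta^4\chi/4>0.\tag{3.12}$$

*Step 4: the other pairs.* Use (3.1) with $t=2\delta\sqrt m$. For small $\delta$ we have $p^2e^{-2m\delta^2}\to0$. So, with probability tending to one, every pair satisfies $\|W-I\|\le4\delta+5\delta^2$. By (3.2), all pairs other than the $(Y_i,X_{ij})$ then have sample correlation at most $4\delta+O(\delta^2)$.

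On the other hand, $S\to S_0=5\delta+O(\delta^2)$ in probability. For small $\delta$ it follows that $L_n=S/\sqrt{1+S^2}$ with probability tending to one. The delta method transfers (3.12) to $L_n$ and $L_n^*$.

Finally, for large $x$,
$$P(\Lambda-cZ^2\le-x)\ge P(\Lambda\le0)P(Z^2\ge x/c)\ge e^{-Cx}.$$
Every law in $\mathcal E$ has a sub-Gaussian lower tail, so this law is not in $\mathcal E$. ∎

**Proof of Theorem 2.4.** Put $k=m-1\ge1$. Let $\mathcal C$ be the weak closure of the set of laws in the statement. It is closed under weak limits and increasing affine maps. Call finitely many random vectors a *Gaussian family* if they are the columns of a matrix with i.i.d. centered normal rows.

*Step 1: smallest norms.* Let $(V_\alpha)$ be a Gaussian family in $\mathbb R^m$ with positive definite row covariance. Let $U,U_\alpha$ be standard vectors, independent of each other and of this family. Take the columns
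$$X_\alpha=U+\delta U_\alpha,\qquad Y_\alpha=X_\alpha+\delta^2V_\alpha.$$
Their row covariance is positive definite. Let $\Pi$ be the projection onto $U^\perp$. As $\delta\downarrow0$, almost surely the angle between $X_\alpha$ and $Y_\alpha$ is asymptotic to $\delta^2|\Pi V_\alpha|/|U|$. Every other angle, divided by $\delta$, has a positive limit.

Since $\operatorname{artanh}(\cos\phi)=\log(2/\phi)+o(1)$ as $\phi\downarrow0$, the law of
$$\log|U|-\log\min_\alpha|\Pi V_\alpha|\tag{3.13}$$
belongs to $\mathcal C$. In an orthonormal basis of $U^\perp$, the $\Pi V_\alpha$ form a Gaussian family in $\mathbb R^k$ with the same row covariance, independent of $U$.

*Step 2: quadratic functions.* Let $(B_i)$ be any Gaussian family in $\mathbb R^k$, possibly degenerate, and let $c_i\in\mathbb R$ and $s>0$. In (3.13) use the projected family
$$V_{ij}=e^{-c_i/(2ks^2)}(B_i+s\zeta_{ij}),\qquad j\le N,$$
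with independent standard vectors $\zeta_{ij}$. As $t\downarrow0$,
$$P(|V_{ij}|\le t\mid B)\sim C_{k,s}\,t^k\exp\Big(\frac{c_i-|B_i|^2}{2s^2}\Big).$$
By conditional independence, as $N\to\infty$,
$$-k\log\min_{i,j}|V_{ij}|-\log(C_{k,s}N)\xrightarrow{d}\Lambda+\log\sum_i\exp\Big(\frac{c_i-|B_i|^2}{2s^2}\Big),$$
with $\Lambda$ independent of $B$. Add the independent term $k\log|U|$, multiply by $2s^2$, and let $s\downarrow0$. It follows that $\mathcal C$ contains the law of
$$\max_i\big(c_i-|B_i|^2\big).\tag{3.14}$$

*Step 3: step functions.* Let $\xi,\eta_1,\eta_2,\dots$ be independent standard vectors in $\mathbb R^k$. We use the classical fact that the points $\eta_i/\sqrt{2\log N}$, $i\le N$, fill the unit ball. Indeed, their largest norm tends to $1$ in probability. Each of them falls in a given ball compactly contained in the open unit ball with probability at least $N^{-a}$ for large $N$, for some $a<1$. Hence, for $r>0$,
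$$\min_{i\le N}\Big|\xi+\frac{r\eta_i}{\sqrt{2\log N}}\Big|\to(|\xi|-r)_+\quad\text{in probability}.$$

Take $c_1>\dots>c_q>c_0$ and $0<r_1<\dots<r_q$. In (3.14) use the vectors $K(\xi+r_g\eta_i/\sqrt{2\log N})$ with constants $c_g$, together with the zero vector with constant $c_0$. Letting $N\to\infty$ puts the law of
$$\max\Big\{c_0,\ \max_{g\le q}\big[c_g-K^2(|\xi|-r_g)_+^2\big]\Big\}$$
in $\mathcal C$. As $K\to\infty$, this variable tends to $c_g$ on $\{r_{g-1}<|\xi|\le r_g\}$, where $r_0=0$, and to $c_0$ on $\{|\xi|>r_q\}$.

Since $|\xi|$ has a continuous distribution, every finitely supported law arises in this way. These laws are weakly dense. For the last assertion of the theorem, choose for each $n$ a population and constants that give a law within Lévy distance $1/n$ of the target. ∎
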